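# One Chernoff Bound for Score Estimation in Denoising Energy Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising energy matching trains a diffusion sampler on a $K$-sample Monte Carlo estimate of the score. Its main guarantee, Proposition 1 of Akhound-Sadegh et al. (2024), bounds the error of this estimate by $c\log(1/\delta)/\sqrt K$ with probability $1-\delta$. We give a simpler proof under the same hypotheses. It consists of one chain of four elementary inequalities and a union bound, and it needs no concentration theorem, no lower bound on the empirical denominator and no case distinction on $K$. It yields the rate $\sqrt{\log(1/\delta)/K}$ with a single constant whenever $\log(1/\delta)/K$ is bounded and $\delta$ stays away from $1$. In particular, it covers every $K$ at any fixed $\delta$. We also show that the restriction on $\log(1/\delta)/K$, which the printed statement omits, is necessary.

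## 1 Introduction

Many sampling problems in the sciences come with an energy $\mathcal E$ and no data. Iterated denoising energy matching (iDEM; Akhound-Sadegh et al., 2024) handles them by regressing a network onto an estimate $\mathcal S_K$ of the noised score, computed from $K$ Gaussian samples. Its authors state that, under a sub-Gaussian hypothesis, there is a constant $c(x_t)$ for which

$$
\|\mathcal S_K(x_t,t)-\nabla\log p_t(x_t)\|\le \frac{c(x_t)\log(1/\delta)}{\sqrt K}\quad\text{with probability at least }1-\delta. \tag{1}
$$

The estimator is a ratio of two sample means. The original proof applies Hoeffding's inequality to each, expands the difference of two quotients, and keeps the denominator away from zero by requiring $K\ge K_0\log(1/\delta)$, where $K_0$ depends on the energy and on $(x_t,t)$. The remaining $K$ are dealt with by a remark about enlarging the constant. This raises a question:

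> *Can the ratio be controlled in one step, for small and large $K$ alike?*

**Present work.** We show that it can. Proposition 1 proves (1), with $\sqrt{\log(1/\delta)}$ in place of $\log(1/\delta)$, from a single Chernoff bound (Table 1). The quantifiers in (1) admit three readings, and we settle each of them.

1. *One constant for all $K\ge K_0\log(1/\delta)$, with $\delta$ bounded away from $1$.* This is what the original calculation establishes. We prove it for every $K_0>0$.
2. *For each fixed $\delta\in(0,1)$, one constant for all $K\ge1$.* This is what enlarging the constant achieves. It is a special case of the same proposition.
3. *One constant for all $K$ and all $\delta$.* This reading is false, already for $\mathcal E(x)=x^4$. Proposition 2 shows that, for $\delta\le 1/2$, our result covers every range of $(K,\delta)$ on which the hypotheses imply (1).

**Table 1.** Ingredients of the two proofs.

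| | Original proof | This paper |
|---|---|---|
| Concentration theorems quoted | Hoeffding, twice | none |
| Expansion of a difference of quotients | yes | no |
| Lower bound on the empirical denominator | yes | no |
| Separate treatment of small $K$ | yes | no |

## 2 Background and preliminaries

### 2.1 The Monte Carlo score estimator

Let $\mathcal E:\mathbb R^d\to\mathbb R$ be differentiable, with $f=e^{-\mathcal E}$ integrable. Let $p_0\propto f$ and $p_t=p_0*\mathcal N(0,\sigma_t^2I)$ with $\sigma_t>0$. We fix $(x_t,t)$ and draw $X,X_1,X_2,\dots$ independently from $\mathcal N(x_t,\sigma_t^2I)$. The estimator and its target are

$$
\mathcal S_K=\frac{\sum_{i=1}^K\nabla f(X_i)}{\sum_{i=1}^K f(X_i)},\qquad s:=\nabla\log p_t(x_t)=\frac{\mathbb E\nabla f(X)}{\mathbb Ef(X)}. \tag{2}
$$

The formula for $s$ is the usual one. Differentiating the Gaussian kernel gives $s=\mathbb E[(X-x_t)f(X)]/(\sigma_t^2\,\mathbb Ef(X))$. Gaussian integration by parts gives $\mathbb E[(X-x_t)f(X)]=\sigma_t^2\,\mathbb E\nabla f(X)$ whenever $\mathbb E\|\nabla f(X)\|<\infty$ (Stein, 1981).

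### 2.2 Sub-Gaussian variables

A real random variable $U$ is *sub-Gaussian* if $\mathbb Ee^{U^2/b^2}<\infty$ for some $b>0$. Linear combinations of such variables are sub-Gaussian, by convexity of $u\mapsto e^{u^2}$. We use the inequality

$$
e^u\le u+e^{u^2}\qquad(u\in\mathbb R). \tag{3}
$$

For $u\le1$ it follows from $e^u\le1+u+u^2$, and for $u\ge1$ from $e^u\le e^{u^2}$.

## 3 Bounding the score error

Two obstacles stand in the way of (1): **(C1)** the denominator of $\mathcal S_K$ is random, and **(C2)** for small $K$ it need not be close to its mean.

### 3.1 Clearing the denominator (C1)

Write $W_i=f(X_i)$ and $Y_i=\nabla f(X_i)-sW_i$. The $Y_i$ are centred, and $\mathcal S_K-s=\sum_iY_i/\sum_iW_i$. Since the weights are positive, the $j$th coordinate of the error exceeds $r$ exactly when

$$
\sum_{i=1}^K(Y_{ij}-rW_i)>0 .
$$

This event concerns one sum of independent terms, to which Chernoff's method applies directly.

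### 3.2 Covering every sample size (C2)

The weights enter the resulting bound through their Laplace transform $\mathbb Ee^{-mW_1}$. Positivity alone makes this tend to $0$ as $m\to\infty$. We can therefore make the exponent in the bound as large as we like, and no threshold on $K$ is imposed by the energy.

**Proposition 1.** *Suppose that $e^{-\mathcal E(X)}$ and $\|\nabla e^{-\mathcal E}(X)\|$ are sub-Gaussian. Fix any $A>0$ and $\delta_0\in(0,1)$. There is a constant $c(x_t)$, independent of $K$ and $\delta$, such that for all $K\ge1$ and $e^{-AK}\le\delta\le\delta_0$, with probability at least $1-\delta$,*

$$
\|\mathcal S_K-\nabla\log p_t(x_t)\|\le c(x_t)\sqrt{\frac{\log(1/\delta)}{K}} .
$$

*In particular, (1) holds on this range with the constant $c(x_t)/\sqrt{\log(1/\delta_0)}$.*

Proofs are in Appendix A. Taking $A=1/K_0$ gives the first reading of (1). Taking $\delta_0=\delta$ and $A=\log(1/\delta)$ gives the second. The constant may depend on the energy, $t$, $d$, $A$ and $\delta_0$. Appendix B, which is not needed for Proposition 1, recovers the explicit constant of the original calculation with no factor depending on $d$.

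### 3.3 The range is optimal

**Proposition 2.** *Let $d=1$, $x_t=0$ and $\sigma_t=1$.*

*(a) The energy $\mathcal E(x)=x^4$ satisfies the hypotheses of Proposition 1. For every $K$ and every constant $c$, (1) fails for some $\delta\le1/2$.*

*(b) Let $R$ be any set of pairs $(K,\delta)$ on which $\log(1/\delta)/K$ is unbounded. There is an energy satisfying the hypotheses of Proposition 1 for which no constant makes (1) hold throughout $R$.*

A cutoff $\delta_0<1$ is needed too, because the right side of (1) vanishes as $\delta\to1$. Take $d=2$, $K=1$, $x_t=0$, $\sigma_t=1$ and $\mathcal E(x)=\|x\|^2/2$, and put $L=\log(1/\delta)$. The error is $\|X\|$, and $\mathbb P(\|X\|\le cL)=1-e^{-c^2L^2/2}<1-\delta$ whenever $0<L<2/c^2$.

## 4 Related work

**Guarantees for energy matching.** The estimator and the bound (1) are due to Akhound-Sadegh et al. (2024). OuYang et al. (2026) compare that bound with one for the noised energy. Wang et al. (2025) study bias and variance for energies with bounded gradient, again by concentrating the two means for large $K$.

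**Self-normalized importance sampling.** Centring the numerator at the target is standard. Douc et al. (2011) prove a Hoeffding inequality for ratios with bounded weights and test functions, and Cardoso et al. (2022) treat general ratio statistics. Kuzborskij et al. (2021) use a Chernoff bound for the lower tail of the sum of the weights. These arguments control the denominator in a separate step. Derumigny et al. (2019) show that uniform confidence intervals for ratios exist only up to a critical confidence level, a phenomenon related to Proposition 2.

**Exponential inequalities.** Our ingredients are classical, and the contribution is their combination into a short proof of (1) on its optimal range. Clearing a random denominator goes back at least to Fieller (1954). The closest technique is that of de la Peña (1999) and Bercu and Touati (2008) for self-normalized martingales, where Cauchy–Schwarz or Hölder splits off a Laplace transform of the normalizer. The use of (3) with Jensen's inequality follows Vershynin (2018, proof of Proposition 2.5.2). The hyperbolic cosine argument in Appendix B is that of Pinelis (1994).

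## 5 Conclusion

The iDEM error bound follows from one Chernoff bound once the denominator is cleared. The same argument handles small and large $K$, and it reaches every range of sample sizes and confidence levels $\delta\le1/2$ that the hypotheses allow.

## A Proofs of propositions

### Proof of Proposition 1

Let $W=f(X)$ and $Y=\nabla f(X)-sW$, with copies $W_i,Y_i$ built from $X_i$. By (2), $\mathbb EY=0$ and $\mathcal S_K-s=\sum_iY_i/\sum_iW_i$.

Since $\|Y\|\le\|\nabla f(X)\|+\|s\|W$ is sub-Gaussian, we can fix $b$ with $\mathbb Ee^{\|Y\|^2/b^2}<\infty$. Put $D=1+\log(2d)/\log(1/\delta_0)$. Since $W>0$, dominated convergence lets us fix $m>0$ so large that

$$
q:=\mathbb Ee^{\|Y\|^2/b^2}\cdot\mathbb Ee^{-mW}\le e^{-2AD}.
$$

Set $\lambda=\sqrt{\log(1/\delta)/(AK)}\in(0,1]$. If $\|\mathcal S_K-s\|>\lambda bm\sqrt d$, then $\sum_i(\xi_i-\lambda mW_i)>0$ for one of the $2d$ signed coordinates $\xi$ of $Y/b$. For each such $\xi$,

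$$
\begin{aligned}
\mathbb P\Big(\sum_{i=1}^K(\xi_i-\lambda mW_i)>0\Big)
&\le\big(\mathbb Ee^{(\lambda\xi-\lambda^2mW)/2}\big)^K&&\text{(Markov, independence)}\\
&\le\big(\mathbb Ee^{\lambda\xi}\cdot\mathbb Ee^{-\lambda^2mW}\big)^{K/2}&&\text{(Cauchy–Schwarz)}\\
&\le\big(\mathbb Ee^{\lambda^2\xi^2}\cdot\mathbb Ee^{-\lambda^2mW}\big)^{K/2}&&\text{(by (3) and }\mathbb E\xi=0)\\
&\le q^{\lambda^2K/2}&&\text{(Jensen, as }\lambda^2\le1).
\end{aligned}
$$

The failure probability is therefore at most $2d\,q^{\lambda^2K/2}\le2d\,\delta^D\le 2d\,\delta_0^{D-1}\delta=\delta$. This proves the claim with $c(x_t)=bm\sqrt{d/A}$. ∎

### Proof of Proposition 2

For an even energy, $s=0$, and $\mathcal S_K$ is a convex combination of the numbers $-\mathcal E'(X_i)$. For $n\ge1$ put $a_n=1+(n+1)^2/2$. The standard normal density exceeds $e^{-a_n}$ on $[n,n+1]$, so all $K$ samples lie in that interval with probability greater than $e^{-Ka_n}$.

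Suppose (1) holds with constant $c$ at a pair $(K,\delta)$ satisfying $\log(1/\delta)\ge Ka_n$. The event just described has probability greater than $\delta$, so it meets the event in (1). Hence

$$
\min_{[n,n+1]}\mathcal E'\le \frac{c\log(1/\delta)}{\sqrt K}. \tag{4}
$$

(a) Both $e^{-x^4}$ and its derivative are bounded, so the hypotheses hold. At $\delta=e^{-Ka_n}$, inequality (4) reads $4n^3\le c\sqrt K\,a_n$, which is false for large $n$.

(b) Choose $(K_n,\delta_n)\in R$ with $\log(1/\delta_n)\ge K_na_n$. Choose a continuous nondecreasing $H:[0,\infty)\to[1,\infty)$ with $H(n)\ge n\log(1/\delta_n)$ for all $n\ge1$. Define

$$
V(y)=\exp\Big(-\int_0^yH\Big),\qquad f(x)=\int_{|x|}^\infty\min(y,1)V(y)\,dy,\qquad\mathcal E=-\log f.
$$

The function $f$ is positive, even and $C^1$, with $|f'|\le1$. For $y\ge x\ge0$ we have $V(y)\le V(x)e^{-H(x)(y-x)}$, and so $f(x)\le V(x)/H(x)\le e^{-x}$. Thus $f$ is bounded and integrable, and the hypotheses hold.

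For $x\ge1$ we get $\mathcal E'(x)=V(x)/f(x)\ge H(x)$. Applying (4) at $(K_n,\delta_n)$ gives $n\le c$ for every $n$, a contradiction. ∎

## B Explicit constants

The union bound over coordinates was used only for brevity. Removing it gives the following quantitative form.

**Proposition 3.** *Let $\mu=\mathbb Ef(X)$, and let $B$ satisfy $\mathbb Ee^{f(X)^2/B^2}\le e$ and $\mathbb Ee^{\|\nabla f(X)\|^2/B^2}\le e$. If $\delta\in(0,1)$ and $K\ge8B^2\mu^{-2}\log(2/\delta)$, then with probability at least $1-\delta$,*

$$
\|\mathcal S_K-s\|\le\frac{6B(1+\|s\|)}{\mu}\sqrt{\frac{\log(2/\delta)}K}.
$$

In the notation of Akhound-Sadegh et al. (2024), $\mu=e^{-\mathcal E_t(x_t)}$ and $s=-\nabla\mathcal E_t(x_t)$. This is therefore the explicit bound in their proof, with their unspecified constant $C$ equal to $3B$.

*Proof.* The function $h(y)=\cosh\|y\|$ satisfies $\nabla^2h\preceq hI$ and $h(y+u)\le h(y)e^{\|u\|}$. For a centred random vector $U$, Taylor's formula and (3) give

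$$
\mathbb Eh(y+U)\le h(y)\Big(1+\mathbb E\int_0^1(1-\tau)\|U\|^2e^{\tau\|U\|}\,d\tau\Big)=h(y)\,\mathbb E\big(e^{\|U\|}-\|U\|\big)\le h(y)\,\mathbb Ee^{\|U\|^2}.
$$

Apply this successively to $U=\lambda Y_i/b$, and use $e^{\|y\|}\le2h(y)$. For any $b,m>0$ and $\lambda\in(0,1]$, with $q$ defined as in Appendix A, the inequalities of Markov, Cauchy–Schwarz and Jensen give

$$
\mathbb P(\|\mathcal S_K-s\|>\lambda bm)\le\Big(\mathbb Ee^{\lambda\|\sum_iY_i\|/b}\cdot\mathbb Ee^{-\lambda^2m\sum_iW_i}\Big)^{1/2}\le\sqrt2\,q^{\lambda^2K/2}.
$$

Jensen's inequality gives $\mu^2\le\mathbb EW^2\le B^2$, so $\rho:=\mu^2/B^2\le1$. Take $m=\mu/B^2$ and $b=2B(1+\|s\|)/\sqrt\rho$. Then

$$
\mathbb Ee^{-mW}\le1-m\mu+m^2B^2/2\le e^{-\rho/2}.
$$

By convexity, $\mathbb E\exp\big(\|Y\|^2/(B^2(1+\|s\|)^2)\big)\le e$, so Jensen's inequality gives $\mathbb Ee^{\|Y\|^2/b^2}\le e^{\rho/4}$. Hence $q\le e^{-\rho/4}$.

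Finally, take $\lambda^2=8\log(2/\delta)/(\rho K)\le1$. The failure probability is at most $\sqrt2\,\delta/2\le\delta$, and $\lambda bm=4\sqrt2\,B(1+\|s\|)\mu^{-1}\sqrt{\log(2/\delta)/K}$. Since $4\sqrt2<6$, the claim follows. ∎
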